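\documentclass{amsart}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tp}{\tilde p}
\newcommand{\tq}{\tilde q}

\begin{document}

\title[]{Stochastic Neighbor Embedding\\ can superimpose well-separated clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Shaham and Steinerberger proved that the optimal SNE embedding keeps well-separated clusters apart when the bandwidth is comparable to their diameter. We show that this fails for bandwidths chosen by perplexity: clusters whose distance is an arbitrarily large multiple of their diameter can all be drawn, asymptotically, on one circle. We also determine what survives for clusters that are $\Delta \gg 1$ bandwidths wide. The best leading constant in the guarantee is the output dimension, and the distance needed to ensure perfect separation is $\exp(\Theta(\Delta^2))$.
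\end{abstract}

\maketitle

\section{Introduction and main result}

\subsection{Introduction.}
Stochastic Neighbor Embedding (SNE) \cite{HR} and its descendant t-SNE \cite{MH} draw high-dimensional data in few dimensions, and one expects them to draw distant clusters apart. Shaham and Steinerberger \cite{SS} proved a quantitative form of this for global minimizers of the SNE loss. The later guarantees \cite{AHK,CM,LS} concern the gradient iteration of t-SNE; see also \cite{CHMP} for continuum limits and the crowding problem.

The closest negative results concern t-SNE. Missed clusters are documented empirically in \cite{YCC}. Bergam, Snoeck and Verma \cite{BSV} hide clusters by inserting a single point, and Li and Mossel \cite{LM} show that minimizers collapse on nearly equidistant data. In these two constructions the distance between clusters is at most comparable to their diameter.

We ask how far the theorem of \cite{SS} extends when the bandwidth is smaller than the clusters. Our examples show that no ratio of distance to diameter is then sufficient, even for two clusters, and we complement them with upper bounds of the same order.

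\subsection{SNE and our Setup}
Given $x_1,\dots,x_N\in\R^D$ and scales $\sigma_i>0$, SNE minimizes
$$L(\psi)=-\sum_{i\ne j}p_{ij}\log q_{ij},\qquad
p_{ij}=\frac{e^{-\|x_i-x_j\|^2/2\sigma_i^2}}{\sum_{l\ne i}e^{-\|x_i-x_l\|^2/2\sigma_i^2}},\qquad
q_{ij}=\frac{e^{-\|\psi_i-\psi_j\|^2}}{\sum_{l\ne i}e^{-\|\psi_i-\psi_l\|^2}}$$
over $\psi_1,\dots,\psi_N\in\R^d$. In practice $\sigma_i$ is calibrated so that the \emph{perplexity} $\exp(-\sum_j p_{ij}\log p_{ij})$ equals a prescribed number $P$, such as $30$. Except in Theorem \ref{thm:main} we take $\sigma_i=2^{-1/2}$, which fixes the unit of length. Throughout, $\psi^*$ is an arbitrary global minimizer; one exists by Lemma \ref{lem:one}.

For $\Delta\ge1$ we call the data \emph{$(\Delta,c)$-clustered} if
\begin{itemize}
\item they consist of $n\ge2$ clusters $B_1,\dots,B_n$ of $a\ge2$ points each, so that $N=an$, and
\item each cluster has diameter at most $\Delta$, while points of different clusters are at least $c$ apart.
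\end{itemize}
Constants $C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d$ unless stated otherwise.

\subsection{Quality of an Embedding.}
We use the measure introduced in \cite{SS},
$$Q(\psi)=\frac1{na(a-1)}\sum_{k=1}^n\ \sum_{i\ne j\in B_k}\log\#\{l:\|\psi_l-\psi_i\|\le\|\psi_j-\psi_i\|\}.$$
It is shown there that $Q(\psi)\ge\log a-1$ for every $\psi$, and that
\begin{equation}\label{eq:SS}
Q(\psi^*)\le200\log(2a)\qquad\text{for $(1,\sqrt{5\log n})$-clustered data and every $d$.}
\end{equation}
We say that $\psi$ \emph{separates perfectly} if each point is strictly closer to all members of its own cluster than to any other point. In that case $Q(\psi)\le\log a$. At the other extreme, if $N$ points with distinct mutual distances are divided into clusters at random, then $Q$ has mean $(N-1)^{-1}\log N!=\log(an)-1+o(1)$.

\subsection{Main result}
With calibrated scales, the optimal embedding can have the quality of a random labeling.

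\begin{theorem}[Superposition]\label{thm:main}
Fix $P>2$, $n\ge2$ and $0<\gamma<1$. For every large even $a$ there are $(1,a^\gamma)$-clustered data, with $n$ clusters of $a$ points, such that every optimal embedding into $\R^2$ at perplexity $P$ satisfies
$$Q(\psi^*)=\log(an)-1+o(1)\qquad\text{as }a\to\infty.$$
After a common translation and dilation, the empirical measures of all $n$ embedded clusters converge to the uniform measure on the unit circle.
\end{theorem}

These data satisfy the hypotheses of \eqref{eq:SS} with a large margin; only the scales differ. The mechanism is that SNE unfolds each cluster into a circle that is much larger than the distance between clusters. The attraction between clusters, however weak, then makes the circles concentric. The circles do not touch, and sufficient magnification would resolve them, but the gaps between them vanish on the scale of the picture.

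\subsection{Extensions: wide clusters}
We return to $\sigma_i=2^{-1/2}$ and let $\Delta$ grow. The argument of \cite{SS} then loses a factor exponential in $\Delta^2$. The true loss is additive and logarithmic.

\begin{theorem}[Upper bounds]\label{thm:upper}
For every $d\ge1$ there is a constant $C_*$ such that for $(\Delta,c)$-clustered data with
\begin{equation}\label{eq:sep}
c\ge C_*\big(\Delta+\sqrt{\log N}\big)
\end{equation}
we have
$$Q(\psi^*)\le d\log a+2\log\Delta+C.$$
If in addition $a\le d+2$ or $c\ge Ce^{3\Delta^2/2}\sqrt{\log a}$, then $\psi^*$ separates perfectly.
\end{theorem}

The next two results show that the coefficient $d$, a term of order $\log\Delta$, the size $d+2$ and the exponential dependence on $\Delta^2$ are all unavoidable.

\begin{theorem}[Large clusters]\label{thm:large}
Let $d\ge2$, let $a$ be even and let $C\le S\le a/C$. There are $(\Delta,S\Delta)$-clustered data satisfying \eqref{eq:sep}, with $\Delta\asymp\sqrt{\log a}$ and $n\asymp(a/S)^{d-1}$, for which
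$$Q(\psi^*)\ge\log(an)-C.$$
\end{theorem}

For constant $S$ this gives $Q(\psi^*)\ge d\log a-O(1)$, against the upper bound $d\log a+\log\log a+O(1)$. The worst case is thus $(d+o(1))\log a$. It is suggested in \cite{SS} that additional output dimensions make the problem easier. For wide clusters they make the worst case worse, because more clusters can pass through one another.

\begin{theorem}[Small clusters]\label{thm:small}
Let $d\ge1$ and $a=d+3$. For every large $\Delta$ there are $(\Delta,e^{\Delta^2/7})$-clustered data, with $n\asymp\Delta^2$, for which
$$Q(\psi^*)\ge\frac{\log\Delta}{a}-C.$$
\end{theorem}

After dividing the data by $\Delta$, this says that \eqref{eq:SS} fails for small common scales with any constant in place of $200$. Clusters of four points suffice on the line, and clusters of five in the plane. Together with Theorem \ref{thm:upper}, it also shows that the distance which guarantees perfect separation of all data sets with $N\le\exp(e^{\Delta^2})$ is $\exp(\Theta(\Delta^2))$.

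We use three ideas from earlier work. Comparison with an embedding that lines up the clusters is from \cite{SS}. The invariance of $p_{ij}$ under adding a constant to all squared distances was noted in \cite{LV} and used to construct data in \cite{BSV}. The collapse of $d+2$ equidistant points was observed for t-SNE in \cite{LM}.

\subsection{Open questions.}
We do not know the best constant in the exponent, which our bounds place between $1/7$ and $3/2$. The input dimension of our examples grows with $N$, and it would be interesting to know what happens for bounded $D$. Finally, the proofs use the Gaussian tails of $q$ and global optimality. They make no claim about t-SNE or about the output of gradient descent.

\section{Proofs}

\subsection{Decoupling the clusters}
We identify clusters with their index sets and call $(i,j)$ a \emph{cross pair} if $i$ and $j$ lie in different clusters. For an embedding $\psi$ and $i\in B_k$ put
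$$\ell_{ij}=\|\psi_i-\psi_j\|^2,\qquad r_i^2=\min_{j\in B_k\setminus\{i\}}\ell_{ij},\qquad Z_i=\sum_{j\in B_k\setminus\{i\}}e^{-\ell_{ij}},$$
so that $e^{-r_i^2}\le Z_i\le ae^{-r_i^2}$. Let $\tp_{ij}$ and $\tq_{ij}=e^{-\ell_{ij}}/Z_i$ be the affinities of $B_k$ regarded as a data set of its own. Its loss and divergence,
$$L_k=\sum_{i\ne j\in B_k}\tp_{ij}\ell_{ij}+\sum_{i\in B_k}\log Z_i,\qquad K_k=\sum_{i\ne j\in B_k}\tp_{ij}\log\frac{\tp_{ij}}{\tq_{ij}},$$
differ by a constant. The constant embedding shows that $\min L_k\le a\log a$. We have
\begin{equation}\label{eq:basic}
\frac{e^{-\Delta^2}}a\le\tp_{ij}\le\frac{2e^{\Delta^2}}a,\qquad\log\frac1{\tq_{ij}}\ge\ell_{ij}-r_i^2,\qquad|\tp_{ij}-\tq_{ij}|\le\sqrt{K_k},
\end{equation}
the last by Pinsker's inequality.

\begin{lemma}\label{lem:one}
Consider one cluster $B_k$ of $a$ points and diameter at most $\Delta$.
\begin{enumerate}
\item[(a)] If $a\le d+2$, then $K_k$ vanishes at some embedding of diameter at most $\Delta$.
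\item[(b)] If $a\ge d+2$, then $\sum_{i\ne j}\ell_{ij}\lesssim\sum_{i\ne j}(\ell_{ij}-r_i^2)$ for every embedding, and $L_k$ attains its minimum.
\item[(c)] If $a\ge d+2$ and $L_k(\psi)\le\min L_k+1$, then $\diam\psi(B_k)\lesssim e^{3\Delta^2/2}\sqrt{\log a}$.
\end{enumerate}
\end{lemma}

Regarding the whole data set as one cluster, we see in particular that $\psi^*$ exists.

\begin{proof}
(a) For $a\le d+1$ we embed isometrically. For $a=d+2$ let $G$ be the Gram matrix of the centered data, $\Pi$ the projection onto $\mathbf 1^\perp$, and $\mu\ge0$ the least eigenvalue of $G$ on $\mathbf 1^\perp$. Then $G-\mu\Pi$ is positive semidefinite of rank at most $d$. It is the Gram matrix of an embedding in which every squared distance has dropped by $2\mu$, so $\tq=\tp$.

(b) Let $a=d+2$. Both sides are continuous, translation invariant and homogeneous of degree two. The right side vanishes only if all distances are equal, and for $d+2$ points in $\R^d$ they must then be zero. Compactness gives the inequality. For larger $a$, sum it over all subsets of size $d+2$ and note that passing to a subset can only increase $r_i$. By \eqref{eq:basic} it follows that
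\begin{equation}\label{eq:coercive}
L_k\gtrsim ae^{-\Delta^2}V,\qquad\text{where }V=a^{-2}\sum_{i\ne j}\ell_{ij}.
\end{equation}
Hence $L_k$ is coercive modulo translations.

(c) By \eqref{eq:coercive}, $V\lesssim e^{\Delta^2}\log a$. Fix $o\in B_k$ and put $Z_j'=Z_j-e^{-\ell_{jo}}$. Up to terms that do not involve $\psi_o$, the loss equals
$$\sum_{j\ne o}\tp_{jo}\ell_{jo}+\sum_{j\ne o}\log\Big(1+\frac{e^{-\ell_{jo}}}{Z_j'}\Big)+\sum_{j\ne o}\tp_{oj}\log\frac1{\tq_{oj}}.$$
All three sums are nonnegative, and the first is at least $e^{-\Delta^2}\|\psi_o-\bar\psi\|^2$, where $\bar\psi$ is the centroid.

Now move $\psi_o$ to $\psi_u$, with $u\ne o$ uniformly random. The first and third sums have mean $O(e^{\Delta^2}V+\log a)$. In the second sum, the terms $j\ne u$ have total mean at most
$$\frac1{a-1}\sum_{j\ne o}\ \sum_{u\ne j,o}\frac{e^{-\ell_{ju}}}{Z_j'}=1.$$
The term $j=u$ is at most $\log2+\min_{l\ne u,o}\ell_{ul}$, which has mean $O(1+V)$. No move lowers the loss by more than $1$, so $\|\psi_o-\bar\psi\|^2\lesssim e^{3\Delta^2}\log a$.
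\end{proof}

The clusters interact through two nonnegative quantities,
$$X(\psi)=\sum_{\text{cross pairs}}p_{ij}\ell_{ij},\qquad\Omega(\psi)=\sum_i\omega_i,\quad\text{where }\omega_i=\log\Big(1+\frac1{Z_i}\sum_{j\notin B_k}e^{-\ell_{ij}}\Big)\text{ for }i\in B_k.$$
Indeed, $L-X-\Omega$ depends only on distances within clusters. We say that an embedding has \emph{margin} $g$ if $\ell_{ij}\ge r_i^2+g$ for all cross pairs; then $\Omega\le N^2e^{-g}$. Consequently, if $\psi'$ arises from $\psi^*$ by applying a separate isometry to each cluster and has margin $g$, then
\begin{equation}\label{eq:move}
X(\psi^*)\le X(\psi')+N^2e^{-g}.
\end{equation}

\begin{lemma}\label{lem:dec}
Assume \eqref{eq:sep} with $C_*$ large, and put $\tau=e^{-c^2/2}$. Then $L_k(\psi^*)\le\min L_k+\tau$ for every $k$, and $\psi^*$ has margin $c^2/4$.
\end{lemma}

\begin{proof}
Each row of $p$ has mass at most $\varepsilon=Ne^{\Delta^2-c^2}$ on cross pairs. Within a cluster, therefore,
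$$(1-\varepsilon)\tp_{ij}\le p_{ij}\le\tp_{ij}\qquad\text{and}\qquad\log(1/q_{ij})=\log(1/\tq_{ij})+\omega_i.$$
On cross pairs, $0\le\log(1/q_{ij})\le\ell_{ij}+\log N$.

By Lemma \ref{lem:one}, each $L_k$ has a minimizer of diameter at most $R=Ce^{3\Delta^2/2}\sqrt{\log a}$. Translate the $k$-th minimizer so that it contains the point $(k(3R+c),0,\dots,0)$. The resulting embedding has margin $c^2$ and diameter at most $n(5R+c)$. With $L_0=\sum_k\min L_k\le N\log a$ we obtain
$$(1-\varepsilon)\Big(\sum_kL_k(\psi^*)+\Omega(\psi^*)\Big)\le L(\psi^*)\le L_0+N^2e^{-c^2}+N\varepsilon\big(n^2(5R+c)^2+\log N\big).$$
Hence, by \eqref{eq:sep},
$$\sum_k\big(L_k(\psi^*)-\min L_k\big)+\Omega(\psi^*)\le CN^5c^2e^{4\Delta^2-c^2}\le\tau.$$
This proves the first claim and gives $\omega_i\le\tau$. For a cross pair it follows that $e^{-\ell_{ij}}\le2\tau Z_i\le2a\tau e^{-r_i^2}$, and $2a\tau\le e^{-c^2/4}$.
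\end{proof}

\subsection{Clusters that unfold into circles}
Let $d\ge2$, let $a=2m$ be large and put $\theta=2\pi/m$. A \emph{ring} with parameters
$$1/\log a\le h\le2\sqrt{\log a},\qquad0\le u\le1$$
consists of the $a$ points $y_i=\rho(\cos\theta t_i,\sin\theta t_i)$, where $\rho=h/\theta$ and $t_i$ runs through $j$ and $j+u$ for $j\in\Z/m\Z$. The maps $t\mapsto t+1$ and $t\mapsto u-t$ generate a group of symmetries that is transitive on these points. For a large constant $A=A(d)$ we put
$$T=A\log a,\qquad g_{ij}=\min(\|y_i-y_j\|^2,T),\qquad U=\sum_{j\ne i}e^{-g_{ij}}.$$
The sum $U$ does not depend on $i$, and $a^{-4}\le U\le a$. The truncated distances $g_{ij}$ suffice for SNE to rebuild the whole ring.

\begin{lemma}\label{lem:rigid}
Suppose that a cluster has affinities $\tp_{ij}=e^{-g_{ij}}/U$ and that $L_k(\psi)\le\min L_k+e^{-T}$. Then there is an isometric embedding $I:\R^2\to\R^d$ with $\|\psi_i-Iy_i\|\le1/a$ for all $i$.
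\end{lemma}

\begin{proof}
We write $\eta=a^Ce^{-T/2}$. In this proof $C$ may grow from line to line but does not depend on $A$. For the embedding $y$ itself we have $Z_i\le U$, so
$$K_k(y)\le\sum_{i\ne j}\tp_{ij}\big(\|y_i-y_j\|^2-g_{ij}\big)\le a^2\cdot a^4e^{-T}\cdot4\rho^2.$$
Hence $K_k(\psi)\le\eta^2$, and $|\tq_{ij}-\tp_{ij}|\le\eta$ for $\psi$.

A \emph{window} consists of the points with parameters $j$ and $j+u$ for $d+2$ consecutive values of $j$. Within a window, $\|y_i-y_j\|^2\le4(d+2)^2\log a<T$ and thus $\tp_{ij}\ge a^{-C}$. Taking logarithms gives
$$\ell_{ij}=\|y_i-y_j\|^2+\mu_i+O(\eta),\qquad\mu_i=\log(U/Z_i).$$
By symmetry in $i$ and $j$, we may replace all $\mu_i$ in the window by a single number $\mu$. If $\sum\alpha_i=0$, then $\|\sum\alpha_i\psi_i\|^2=-\frac12\sum_{i,j}\alpha_i\alpha_j\ell_{ij}$. For such $\alpha$ supported in the window, therefore,
$$\Big\|\sum\alpha_i\psi_i\Big\|^2=\Big\|\sum\alpha_iy_i\Big\|^2+\Big(\frac\mu2+O(\eta)\Big)\|\alpha\|^2.$$
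Both the $y_i$ and the $\psi_i$ in a window are affinely dependent. A dependence among the $y_i$ gives $\mu\ge-O(\eta)$, and one among the $\psi_i$ gives $\mu\le O(\eta)$. Thus
\begin{equation}\label{eq:window}
\Big\|\sum\alpha_i\psi_i\Big\|^2=\Big\|\sum\alpha_iy_i\Big\|^2+O(\eta)\|\alpha\|^2.
\end{equation}

Give the point with integer parameter $j$ the index $j$, and let $\Phi$ be the affine map with $\Phi y_j=\psi_j$ for $j=0,1,2$. The vectors $y_2-y_0$ and $y_0-2y_1+y_2$ are orthogonal and have length at least $a^{-2}$. By \eqref{eq:window}, the linear part of $\Phi$ therefore has singular values $1+O(\eta)$. So $\Phi$ agrees on the ring with an isometric embedding $I$ up to $O(\eta)$.

It remains to bound $\delta_i=\psi_i-\Phi y_i$. With $\beta=1+2\cos\theta$ we have $y_{j+3}-\beta y_{j+2}+\beta y_{j+1}-y_j=0$, so \eqref{eq:window} gives
$$\delta_{j+3}-\beta\delta_{j+2}+\beta\delta_{j+1}-\delta_j=O(\sqrt\eta),\qquad\delta_0=\delta_1=\delta_2=0.$$
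The three characteristic roots have modulus one. The fundamental solution is then $O(j^2)$, and $\delta_j=O(a^3\sqrt\eta)$ for $0\le j<m$. The point with parameter $j+u$ is an affine combination of $y_j,y_{j+1},y_{j+2}$ with coefficients at most $a^C$ in modulus, so \eqref{eq:window} bounds its error as well. Altogether $\|\psi_i-Iy_i\|\le a^Ce^{-T/4}$, which is at most $1/a$ for large $A$.
\end{proof}

Now take $n$ rings, with parameters $(h_k,u_k)$, radii $\rho_k$ and sums $U_k$. Let $w$ be such that each point $i$ has $g_{ij}<T$ for at most $w$ other points $j$ of its ring. Put
$$M_k=(w+1)T+\log U_k,\qquad\Delta^2=(w+3)T,$$
and let $c$ satisfy \eqref{eq:sep}.

\begin{lemma}\label{lem:rings}
There are $(\Delta,c)$-clustered points in $\R^N$ with $\|x_i-x_j\|^2=M_k+g_{ij}$ for $i\ne j\in B_k$ and $\|x_i-x_j\|=c$ for cross pairs. For these data, each $\psi^*(B_k)$ lies pointwise within $1/a$ of an isometric copy of the $k$-th ring. If $z_1,\dots,z_n\in\R^{d-2}$ are such that the points $(\rho_k,z_k)$ are at least $3c$ apart, then the centroids $b_k$ of the embedded clusters satisfy
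$$\sum_{k,l}\|b_k-b_l\|^2\le\sum_{k,l}\|z_k-z_l\|^2+1.$$
\end{lemma}

\begin{proof}
Note that $wT\le M_k\le\Delta^2-T$. Consider the block diagonal matrix with blocks
$$\tfrac12\big(M_k\,\mathrm{Id}+(T-g_{ij})_{i,j\in B_k}\big)+\tfrac12(c^2-M_k-T)\mathbf 1\mathbf 1^{\top}.$$
The first summand is diagonally dominant, so both are positive semidefinite. The matrix is therefore a Gram matrix, and it produces the stated distances. Since $\tau\le e^{-T}$, Lemmas \ref{lem:dec} and \ref{lem:rigid} give the shape of the embedded clusters.

For $i\in B_k$, the sum of $e^{-\|x_i-x_j\|^2}$ over $j\in B_k\setminus\{i\}$ equals $e^{-(w+1)T}$, independently of $i$ and $k$. All cross pairs thus have the same affinity $p\ge e^{-c^2}$. It follows that $X=pa^2\sum_{k,l}\|b_k-b_l\|^2$, up to terms that depend only on distances within clusters.

Move the $k$-th cluster isometrically so that its centroid is $(0,0,z_k)$ and it lies within $2/a$ of the circle $\{(\rho_k\cos t,\rho_k\sin t,z_k):t\in\R\}$. These circles are at least $3c$ apart and $r_i\le h_k+2/a\le c$, so the new embedding has margin $3c^2$. The claim follows from \eqref{eq:move}, because $N^2e^{-3c^2}/p\le1$.
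\end{proof}

\subsection{Proof of the Main Theorem}
\begin{proof}
Here $d=2$, and constants may depend on $P,n,\gamma$. We use the parameter $u$ to give rings of different radii the same perplexity. Let $H(h,u)$ be the entropy of the probability distribution proportional to the weights $v=e^{-h^2t^2}$, where $t$ runs through $\Z\setminus\{0\}$ and through $\Z+u$. Then
$$H=\log\Theta+\Xi/\Theta,\qquad\text{where }\Theta=\sum v,\quad\Xi=\sum v\log(1/v).$$

We claim that for fixed $h$ the $1$-periodic function $H(h,\cdot)$ is not constant. Both $\Theta$ and $\Xi$ are entire in $u$, and $\Theta$ has order at most two. If $H$ were constant, then $\Theta'/\Theta=-(\Xi/\Theta)'$ on $\mathbb C$. A derivative has no residues, so $\Theta$ would have no zeros. By Hadamard's theorem it would be the exponential of a polynomial, and being positive and periodic on $\R$, it would be constant. But its first Fourier coefficient is $\sqrt\pi h^{-1}e^{-\pi^2/h^2}\ne0$.

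As $h$ grows, $H(h,1/2)$ decreases strictly from $\infty$ to $\log2$, so it equals $\log P$ for some $h$. By the claim, $H(h,u')\ne\log P$ for some $u'\in[0,1]$. Changing $h$ slightly, we find $h_*$ such that $\log P$ lies strictly between $H(h_*,1/2)$ and $H(h_*,u')$.

On a ring with $h\ge h_*$, two points whose parameters differ by $|t|\le m/2$ are at least $2h_*|t|/\pi$ apart. We may therefore take $w=O(\sqrt T)$, independently of $u$, and then $\Delta=O((\log a)^{3/4})$. Put
$$c=a^\gamma\Delta,\qquad\rho=h_*/\theta,\qquad\rho_k=\rho+3kc.$$
Then \eqref{eq:sep} holds for large $a$, and $h_k=\theta\rho_k\to h_*$. Consider the data of Lemma \ref{lem:rings}.

All rows of $p$ belonging to $B_k$ have the same entropy, which is continuous in $u_k$ and independent of the other $u_l$. Such a row is proportional to the weights $e^{-g_{ij}}$ in $B_k$ and $e^{M_k-c^2}\le e^{-T}$ outside. Weights of size at most $e^{-T}$ contribute $O(NTe^{-T})=o(1)$ to both $\sum v$ and $\sum v\log(1/v)$. For fixed $u_k$, the others converge to $e^{-h_*^2t^2}$ and are dominated by $e^{-(2h_*t/\pi)^2}$. Hence the entropy tends to $H(h_*,u_k)$.

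For large $a$, the intermediate value theorem now provides $u_1,\dots,u_n$ for which every row has perplexity exactly $P$. Perplexity is strictly increasing in $\sigma_i$, so the calibrated scales are $\sigma_i=2^{-1/2}$. Dividing the data by $\Delta$ makes them $(1,a^\gamma)$-clustered. It also divides the calibrated scales by $\Delta$, so $p$ is unchanged.

Since $d=2$, all $z_k$ vanish, and Lemma \ref{lem:rings} shows that the centroids $b_k$ are within distance $1$ of each other. Translate $b_1$ to the origin and divide the embedding by $\rho\asymp a$. Each cluster then lies pointwise within $O(\xi)$ of a union of two regular $m$-gons on the unit circle, where $\xi=c/a=a^{\gamma-1+o(1)}$. This proves the convergence of the empirical measures.

On the circle, angular distance is a $\frac12$-H\"older function of chord length. A pair at angular distance $\varphi\in[0,\pi]$ therefore determines a ball containing $(\varphi/\pi+O(\sqrt\xi))N$ embedded points. Pairs with $\varphi\le\xi^{1/4}$ contribute $O(\xi^{1/4}\log N)=o(1)$ to $Q$. The remaining pairs give a Riemann sum, and
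$$Q(\psi^*)=\log N+\int_0^1\log t\,dt+o(1)=\log(an)-1+o(1).$$
\end{proof}

\subsection{The upper bounds}
\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $a\le d+2$. Lemmas \ref{lem:one}(a) and \ref{lem:dec} give $K_k(\psi^*)\le\tau$. By \eqref{eq:basic} we have $\tq_{ij}\ge e^{-\Delta^2}/(2a)$ within a cluster, and so
$$\ell_{ij}\le r_i^2+\Delta^2+\log(2a)<r_i^2+c^2/4.$$
Since $\psi^*$ has margin $c^2/4$, it separates perfectly, and $Q(\psi^*)\le\log a$.

Now let $a>d+2$ and $R_k=\diam\psi^*(B_k)$. By Lemmas \ref{lem:one}(c) and \ref{lem:dec}, $R_k\lesssim e^{3\Delta^2/2}\sqrt{\log a}$, while cross pairs are at least $c/2$ apart. This proves the second criterion for perfect separation. Call a cluster \emph{large} if $R_k\ge c/2$. Since $c\ge\sqrt{\log a}$, the diameters of large clusters fall into $O(\Delta^2)$ dyadic ranges.

We show that a large cluster keeps a large volume to itself. Put $s_i=\max(r_i,c)\le2R_k$. Project the cluster onto the line through a diametral pair, obtaining coordinates $t_i\in[0,R_k]$. We claim that the intervals $[t_i-2s_i,t_i+2s_i]$ cover $[0,R_k]$. If $t$ is not covered, translate all points with $t_i>t$ by one unit along the line towards the others. For $i$ and $j$ on opposite sides of $t$, the quantity $\ell_{ij}$ drops by at least $1$ and remains at least $4s_i^2\ge r_i^2+3c^2$. Thus $L_k$ drops by at least $e^{-\Delta^2}/a-a^2e^{-3c^2}>\tau$, contradicting Lemma \ref{lem:dec}.

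By Vitali's covering lemma, some disjoint subfamily of the intervals has $\sum s_i\ge R_k/12$. The corresponding open balls with centers $\psi^*_i$ and radii $s_i/4$ are disjoint. By H\"older's inequality their union $E_k$ satisfies
$$\operatorname{vol}(E_k)\gtrsim\sum s_i^d\gtrsim a^{1-d}R_k^d.$$
The margin gives $\|\psi_i^*-\psi_j^*\|\ge\max(s_i,s_j)/2$ for cross pairs, so the sets $E_k$ are pairwise disjoint.

If a point $z$ is within distance $R_k$ of $\psi^*(B_k)$, then $E_k$ lies in the ball of radius $3R_k$ about $z$. By comparing volumes, this happens for $O(a^{d-1})$ large clusters in each dyadic range. Let $\nu_k$ be the number of embedded points within distance $R_k$ of $\psi^*(B_k)$; for a cluster that is not large, $\nu_k=a$. We have shown that $\sum_k\nu_k\lesssim Na^{d-1}\Delta^2$. By Jensen's inequality,
$$Q(\psi^*)\le\frac1n\sum_k\log\nu_k\le d\log a+2\log\Delta+C.$$
\end{proof}

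\subsection{The output dimension $d$.}
\begin{proof}[Proof of Theorem \ref{thm:large}]
We use rings with $u_k=1/2$, that is, regular $a$-gons, with radii in $[\rho,2\rho]$, where $\rho=a\sqrt{\log a}/(4\pi)$. The $j$-th nearest neighbor of a vertex is at distance at least $2\rho j/a$. We may thus take $w=O(1)$, so that $\Delta\asymp\sqrt{\log a}$. Put $c=S\Delta$ and let $(\rho_k,z_k)$ run through a grid of mesh $3c$ in $[\rho,2\rho]^{d-1}$. For $C\le S\le a/C$ we have $2\le n\asymp(a/S)^{d-1}$, and \eqref{eq:sep} holds. By Lemma \ref{lem:rings}, the $N$ embedded points have mean square distance $O(\rho^2)$ from their centroid, which we take as the origin.

For $0<t\le1$ tile $\R^d$ by cubes of diameter $t\rho$, indexed in the natural way by $\Z^d$. Let $Y$ be the index of the cube containing a uniformly random embedded point. Then $\mathbb E\|Y\|^2\lesssim t^{-2}$. By Gibbs' inequality, the entropy of $Y$ is at most
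$$t^2\,\mathbb E\|Y\|^2+\log\sum_{v\in\Z^d}e^{-t^2\|v\|^2}\le d\log(1/t)+C.$$
The logarithm of the number of points in the cube $Y$ has mean equal to $\log N$ minus this entropy. Hence
$$\frac1N\sum_i\log\#\{l:\|\psi^*_l-\psi^*_i\|\le t\rho\}\ge\log N-d\log(1/t)-C.$$
The $j$-th nearest neighbor of a point on its ring is embedded at distance at least $(2\rho j-2)/a\ge\rho j/a$ from it. Taking $t=j/a$ and averaging over $j$, we conclude that
$$Q(\psi^*)\ge\log N-\frac d{a-1}\sum_{j=1}^{a-1}\log\frac aj-C\ge\log N-O(1).$$
\end{proof}

\subsection{The result for small clusters}
Let $f_1,\dots,f_{d+2},v$ be orthonormal. For large $\lambda$, the cluster $B(\lambda)$ consists of the \emph{core} $x_j=f_j$, $1\le j\le d+2$, and the \emph{outlier}
$$x_o=\tfrac12f_1+\sqrt{6\log\lambda}\;v.$$
The core must nearly collapse in $\R^d$. The outlier prefers $x_1$ to the other core points, and it can reproduce this preference only from far away.

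\begin{lemma}\label{lem:out}
If $B_k=B(\lambda)$ and $L_k(\psi)\le\min L_k+\lambda^{-4}$, then the embedded core has diameter $O(1/\lambda)$, and $\|\psi_o-\psi_1\|\asymp\lambda$.
\end{lemma}

\begin{proof}
For distinct core points $i,j$ we have $\tp_{ij}=1/(d+1)+O(\lambda^{-6})$, $\tp_{io}\asymp\lambda^{-6}$ and $\tp_{oi}\asymp1$. Also $\tp_{o1}/\tp_{oj}=e$ for $j\ge2$. We write the divergence as a sum of nonnegative terms,
\begin{equation}\label{eq:terms}
K_k=\sum_{i\ne j}\Big(\tp_{ij}\log\frac{\tp_{ij}}{\tq_{ij}}-\tp_{ij}+\tq_{ij}\Big).
\end{equation}
On a line, place the outlier at $\lambda$, the point $1$ at $\lambda-\sqrt{\lambda^2-1}\le1/\lambda$, and the rest of the core at $0$. The row of the outlier is matched exactly. Within the core $\tq_{ij}=\tp_{ij}+O(\lambda^{-2})$, so these terms of \eqref{eq:terms} are $O(\lambda^{-4})$. The terms $(i,o)$ are $O(\lambda^{-6}\lambda^2)$. Thus $\min K_k\lesssim\lambda^{-4}$.

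The given embedding therefore has $K_k(\psi)\lesssim\lambda^{-4}$ and $\tq_{ij}=\tp_{ij}+O(\lambda^{-2})$. For distinct core points this yields $\ell_{ij}-\ell_{il}=O(\lambda^{-2})$. Lemma \ref{lem:one}(b), applied to the core alone, bounds its diameter by $O(1/\lambda)$. The row of the outlier gives $\ell_{o2}-\ell_{o1}=1+O(\lambda^{-2})$, which forces $\|\psi_o-\psi_1\|\gtrsim\lambda$. Finally, the term $(1,o)$ of \eqref{eq:terms} gives $\log(\tp_{1o}/\tq_{1o})\lesssim\lambda^2$, and so $\ell_{1o}\lesssim\lambda^2$ by \eqref{eq:basic}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:small}]
Let $\Lambda\ge10$ be a constant to be chosen. Until then, implicit constants do not depend on $\Lambda$, and $\Delta$ is large in terms of it. Put
$$c=e^{\Delta^2/7},\qquad n=\Big\lfloor\frac{\Delta^2}{100\log\Lambda}\Big\rfloor,\qquad\lambda_k=e^{0.15\Delta^2}\Lambda^k\le e^{0.16\Delta^2}\quad(1\le k\le n).$$
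Place copies of $B(\lambda_1),\dots,B(\lambda_n)$ in mutually orthogonal subspaces. Shift the $k$-th copy by $c_k$ in the direction of its vector $v$, where $c_1=0$ and $c_k=(c^2+2\log\lambda_k)^{1/2}$ for $k\ge2$. The squared diameters are $6\log\lambda_k+5/4\le\Delta^2$, and cross pairs have $\|x_i-x_j\|^2=\|x_i\|^2+\|x_j\|^2\ge c^2$. The data are thus $(\Delta,c)$-clustered and satisfy \eqref{eq:sep}.

The denominator of $p_{ij}$ is $\asymp1$ if $i$ is a core point, and $\asymp\lambda_k^{-6}$ if $i$ is the $k$-th outlier. So a pair formed, in either order, by a point of $B_1$ and a core point of $B_k$, $k\ge2$, has
$$p_{ij}\lesssim e^{-c^2}\lambda_k^{-2},$$
with a matching lower bound if both are core points. Every other cross pair has squared distance at least $c^2+c$, and hence $p_{ij}\le e^{\Delta^2-c^2-c}$.

Since $\tau\le\lambda_n^{-4}$, Lemmas \ref{lem:dec} and \ref{lem:out} apply. In $\psi^*$ each core has diameter at most $1$, and the $k$-th outlier is at distance between $\lambda_k/C_0$ and $C_0\lambda_k$ from each point of its core. Let $b_k$ be the image of the first core point of $B_k$.

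Define $\psi'$ by moving the clusters isometrically so that $b_1$ goes to $0$ and $b_k$ goes to $10C_0\lambda_{k-1}$ on the first axis, with each outlier on that axis to the right of its core. The $k$-th cluster then ends at or before $2C_0\lambda_k$, and the next begins at or after $9C_0\lambda_k$. Every cross pair $(i,j)$ is therefore at distance at least $r_i+\lambda_1$, so $\psi'$ has margin $\lambda_1^2\ge2c^2$. Moreover,
$$X(\psi')\lesssim e^{-c^2}\sum_{k\ge2}\frac{\lambda_{k-1}^2}{\lambda_k^2}+N^2\lambda_n^2e^{\Delta^2-c^2-c}\lesssim e^{-c^2}\frac n{\Lambda^2}.$$
Now \eqref{eq:move} gives
$$\sum_{k=1}^n\frac{\|b_k-b_1\|^2}{\lambda_k^2}\lesssim\frac n{\Lambda^2}.$$

By Markov's inequality, at least $n/2$ indices satisfy $\|b_k-b_1\|\le C_1\lambda_k/\Lambda$; call them good. If $l<k$ are good, then $\psi^*(B_l)$ lies within $(2C_1+C_0)\lambda_k/\Lambda+2$ of every core point of $\psi^*(B_k)$. We fix $\Lambda$ so large that this is less than $\lambda_k/C_0$. A ball centered at a core point of the $j$-th good cluster and passing through its outlier then contains all earlier good clusters, and so at least $j$ points. Such balls account for a fraction $1/a$ of the ordered pairs in that cluster. Since $n\asymp\Delta^2$,
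$$Q(\psi^*)\ge\frac1{an}\sum_{j\le n/2}\log j\ge\frac{\log n}{2a}-O(1)=\frac{\log\Delta}a-O(1).$$
\end{proof}

\end{document}
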